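# Revisiting the Role of Order in Bounded Recall: Learners That See Only Window Histograms Still Have Low Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A bounded-recall learner chooses each action from its last $M$ rounds, with no clock and no other memory. Existing impossibility results suggest that it must know the order of those rounds: better-reply rules can have constant regret per round, and every symmetric function of the recent rewards does. We show that order is unnecessary when the window records the learner's own actions, as is standard in repeated games. Our starting point is the observation of Li, Mao and Teng that histogram parities reveal the token that has just left a sliding window. We use it to make the learner's past actions a rewritable memory, although the learner has no control state and pays for every symbol it stores. For each fixed number $K\ge6$ of actions, the optimal long-run regret per round against oblivious adversaries is $2^{-\Theta(M)}$, with or without access to order. For every $K\ge2$, a simpler order-blind rule has long-run regret at most $12\sqrt{K/M}$ against adaptive adversaries.

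## 1 Introduction

Standard no-regret algorithms, such as Hedge and regret matching, use the past only through totals. A learner that recalls only $M$ rounds might therefore be expected to do well using totals over those rounds. Bounded recall arises in models of bounded rationality, in systems that delete old data, and in sequence models with a finite context.

Two theorems speak against this expectation. Zapechelnyuk [Zap08] showed that better-reply rules based on the last $M$ rounds can have regret bounded away from zero, however large $M$ is. Schneider and Vodrahalli [SV24] proved constant regret for every symmetric function of the last $M$ reward vectors, and concluded that bounded-recall learners must be aware of order. The successful rules that we know of all use order or a clock [LS09, SV24].

Neither theorem, however, covers all rules that ignore order. The first restricts how the learner responds, and the second hides its own actions from it. Those actions enter the window and leave it a fixed time later. In their study of transformers without positional encoding, Li, Mao and Teng [LMT26] showed that this motion lets a finite control use a histogram as a queue. The question left open is therefore:

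> *Does a bounded-recall learner need the order of its window to achieve low regret?*

The answer determines whether the failure of sliding-window heuristics comes from the information they discard or from the way they use the rest.

### 1.1 Our contribution

We prove that order is not needed. Call a rule *order-blind* if permuting the rounds in its window does not change its play. Our rules use only the action counts and the average reward vector of the window.

**From the evicted action to exponentially small regret.** Our main result determines the optimal regret up to a constant factor in the exponent.

**Theorem 1 (High Level).** *Fix $K\ge6$. Against oblivious adversaries, the optimal long-run regret per round with recall $M$ is $2^{-\Theta(M)}$, both for order-blind rules and for unrestricted rules.*

Thus access to order reduces the recall needed for a given regret by at most a factor depending on $K$.

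Suppose that the last $M+1$ actions consist of $i$'s and an even number of $j$'s. The parity of the visible $j$'s identifies the action that has just left the window. Replaying that action preserves the whole sequence (Figure 1). We store a learning algorithm's state in this sequence, and occasionally rewrite it using three spare actions.

```
  evicted          window, seen only as counts           next action
   [ j ]      [ j   j   i   i   j   i   i   i ]    -->      [ j ]
                  three j's: the count is odd
```
*Figure 1. Parity recovers the evicted action, and replaying it turns the window into storage.*

**Few actions and adaptive adversaries.** An adversary who watches the learner can exploit replay. A second rule avoids this by storing only a mixed strategy, in the action frequencies.

**Theorem 2 (High Level).** *For every $K\ge2$, some order-blind rule has long-run regret at most $12\sqrt{K/M}$ against adaptive adversaries.*

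**Remark 3 (Relation to the impossibility results).** We contradict neither earlier theorem. Our rules are not better-reply rules, and they see their own realized actions. For rules that see only rewards, even in order, the optimal regret is $\Theta(M^{-1/2})$ for fixed $K$ [SV24]. Theorem 2 matches that rate without order, and Theorem 1 is exponentially smaller.

**Remark 4 (What the learner lacks).** The machine of [LMT26] has a control state and may emit any token for free. Our learner has no control state, and its tokens are actions with payoffs. When one action is clearly best, its window must usually contain that action alone, and so can store nothing. Section 4 deals with the cost of storage, and Section 5 removes the control state.

## 2 Related Work

**Learning with bounded recall.** Lehrer and Solan [LS09] construct almost regret-free bounded-recall strategies that use the ordered history. Schneider and Vodrahalli [SV24] obtain regret $O(\sqrt{\log K/M})$ by averaging over restart points in the window. For a stochastic two-armed bandit, Geiger, Eloy and Wyart [GEW21] store information by repeating the oldest action, which their policy reads from its position. Immorlica, Lucier, Mobius and Siderius [ILMS24] study a different restriction, in which the algorithm chooses which recent data points to retain.

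**Histograms, queues and small-space learning.** Recovering the evicted token from histogram parities, and then computing with the window, is the idea of [LMT26]. It builds on the queue view of sliding windows in [LW25]. Binary replay by parity is the classical pure summing register [Gol67]. Our stack learner borrows from Peng and Zhang [PZ23] the idea of admitting experts at random and testing them against older ones. Our lower bound is a version of the finite-memory argument of Hellman and Cover [HC70], and Theorem 2 adapts projected gradient ascent [Zin03].

## 3 Preliminaries

### 3.1 Bounded recall

The actions are $\mathbb Z_K$. In round $t$ the learner draws an action $a_t$, earns $r_t(a_t)$, and observes $r_t\in[0,1]^K$. An *oblivious* adversary fixes all rewards in advance. An *adaptive* adversary may choose $r_t$ using $a_1,\dots,a_{t-1}$.

The window in round $t$ is $((a_s,r_s))_{s=t-M}^{t-1}$, where $(a_s,r_s)=(0,\mathbf 0)$ for $s\le0$. A *recall-$M$ rule* is a fixed map from windows to distributions over actions. Write $h_t$ for the window's action histogram and $\bar r_t$ for its average reward vector. The regret of a rule is

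$$\mathrm{Reg}=\limsup_{T\to\infty}\ \sup_{\text{adversary}}\ \max_{u\in\mathbb Z_K}\ \frac1T\,\mathbb E\sum_{t=1}^T\bigl(r_t(u)-r_t(a_t)\bigr).$$

We write $e_u$ for the basis vector of action $u$.

### 3.2 The window as a ring

Put $N=M+1$. Picture a ring of $N$ cells, in which round $t$ overwrites cell $t\bmod N$ with $a_t$. The old content of that cell is the *evicted* action $a_{t-N}$. The histogram $h_t$ counts the other $N-1$ cells. A *revolution* is $N$ consecutive rounds.

## 4 The Stack Learner and Its Regret

We first need a learner that requires memory only while it mixes evenly between two actions.

Fix an integer $S\ge2$. The *stack learner* keeps distinct actions $i_0,\dots,i_\ell$, oldest first, with a counter $z_p\in[0,S)$ for each $p\ge1$. Define

$$y_0=e_{i_0},\qquad y_p=\tfrac12(y_{p-1}+e_{i_p}).$$

A step has three parts.

1. **Push.** With probability $\gamma=S^{-1/2}$, draw a uniform action. If it is not in the stack, add it on top with counter $0$.
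2. **Play.** Play $y_\ell$ and observe $g\in\{0,1\}^K$. Add $\langle e_{i_p}-y_{p-1},g\rangle$ to each $z_p$.
3. **Prune.** If some counter is at least $S$, make the newest such entry the bottom and delete all older entries. Then delete every other entry whose counter is negative.

The counters are multiples of $2^{-K}$, so the state takes $O_K(\log S)$ bits. If $\ell=0$, the state is just the action being played. Otherwise $y_\ell$ is a mixture of distributions $\frac12(e_a+e_{i_\ell})$ with $a\ne i_\ell$.

**Theorem 5 (Regret of the stack learner).** *Let $K\ge6$ and $H=S^2$. From any state, and for any fixed $g_1,\dots,g_H$, the expected total regret to each action is at most $4KH/\sqrt S$.*

*Proof.* Freeze an entry's counter when the entry is deleted or becomes the bottom. All counters then lie in $[-1,S+1]$. Writing $\Delta z_p$ for the increment in one step, with $\Delta z_0=0$, we have

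$$\langle y_\ell-y_p,g\rangle=\tfrac12\sum_{p'>p}\Delta z_{p'},\qquad \langle e_{i_p}-y_p,g\rangle=\tfrac12\Delta z_p.\tag{1}$$

Fix a comparator $u$. We divide the steps into phases, each starting with $u$ outside the stack.

Consider a phase starting at step $t$. Let $D_s$ be the regret to $u$ on steps $t,\dots,s$ of the run that makes no further pushes. It is determined by the current stack and the fixed rewards. Call the phase *promising* if, within the horizon, $D$ reaches $S/2$ before becoming negative.

For a promising phase, put $t'=t$. Otherwise let $t'$ be the first step at which $D<0$ or the counter of an entry pushed in this phase reaches $S$. The phase ends at $t'$ if $u$ is then outside the stack. If not, it continues until $u$ is deleted, at a step $t''$.

*Regret in a phase.* A newer entry affects older ones only by reaching $S$. Hence the old entries follow the push-free run through the play at $t'$. By (1), the regret on $[t,t']$ is

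$$D_{t'}-\tfrac12\sum_{v\text{ new}}z_{t'}(v).$$

Let $\chi$ indicate that the phase is promising. If it is, $D_{t'}\le1$. If it is not, either $D_{t'}<0$, or $D_{t'}<S/2$ and some new counter is at least $S$. In each case the regret is at most $\chi$ plus half the number of pushes.

Now suppose the phase continues, with $u$ present as entry $v^*$. Let $E^-$ consist of the phase's entries pushed no later than $v^*$, and $E^+$ of those pushed after it. By (1), the regret of the whole phase is

$$\Bigl[D_{t'}-\tfrac12\sum_{v\in E^-}z_{t'}(v)\Bigr]+\tfrac12\Bigl[z_{t''}(v^*)-z_{t'}(v^*)-\sum_{v\in E^+}z_{t''}(v)\Bigr].$$

Any new entry that reached $S$ at $t'$ lies in $E^-$, because $v^*$ survived. So the first term is at most $\chi+|E^-|/2$.

For the second term, note that $z_{t'}(v^*)\ge0$. At $t''$, either $z(v^*)<0$, or some entry of $E^+$ has counter at least $S\ge z(v^*)-1$. So this term is at most $|E^+|/2$, and the same bound holds for the whole phase.

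A final unfinished phase costs at most $S+1$ more. If $u$ is present initially, (1) bounds the regret before the first phase by $K(S+1)/2$ plus half the number of pushes. These two additional terms total at most $KS$.

*Number of promising phases.* A promising phase begins by pushing $u$ with conditional probability $\gamma/K$. In that case the counter of $u$ follows $D$, so it remains nonnegative for at least $S/2$ steps. No newer counter can reach $S$ that quickly. The phase therefore lasts at least $S/2$ steps, which can happen at most $2H/S$ times. Hence the expected number of promising phases is at most $2KH/(\gamma S)$.

The total expected regret is at most $\gamma H/2+2KH/(\gamma S)+KS\le4KH/\sqrt S$. ∎

## 5 Simulating the Stack Learner with an Order-Blind Rule

### 5.1 Computing without a control state

A *bit machine* has a state $q\in\{1,\dots,m\}$, a memory $d\in\{0,1\}^n$ and a *location* $i\in\mathbb Z_K$. Each state has an address $\alpha(q)$. A step reads $b=d_{\alpha(q)}$, replaces it by a random bit of mean $\beta(q,b)$, enters state $\delta(q,b)$, and adds one to the location. Each mean is either a constant or a specified coordinate of $\bar r_t$, where $t$ is the round in which the bit is written.

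Two kinds of state cause a long wait, called a *dwell*, before the next step.

- A *resting* state has a label $(i,j)$ with $i\ne j$. It has address $n$ and is entered only at location $i$ with $d_n=0$.
- State $1$ is *erasing*. From location $i$, its step leads to location $i+1$, a designated state $q_i$, and memory $0^n$.

We pad the memory so that $2K$ divides $n-1$.

**Encoding.** Let $R=2Km$ and $U_q=1^{Kq}0^{K(m-q)+1}$. Encode bit $k$ by

$$c_k=\begin{cases}d_k\,0^{K-1}\,(1-d_k),&k\ne\alpha(q),\\ d_k\,0^{K-1}\,d_k,&k=\alpha(q),\end{cases}$$

and put $w(q,d)=1^R\,0\,U_q\,c_1\cdots c_n\,U_q$. This word has length $Z=4Km+3+(K+1)n$. Its weight, or number of ones, is

$$\omega=R+2Kq+n-1+2b.\tag{2}$$

The weight is even and determines $q$. The initial run $1^R$, called the *marker*, is the only run of ones of length at least $R$.

The ring *holds $w$ on $(i,j)$* if it spells $w0^{N-|w|}$ from some *origin* cell, with action $i$ standing for $0$ and action $j$ for $1$.

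**Theorem 6 (Order-blind rules simulate bit machines).** *Let $K\ge6$ and $N\ge8Z$. For all sufficiently small $\lambda>0$, a rule depending only on $(h_t,\bar r_t)$ executes the machine from state $1$ at location $0$, with the following properties.*

1. *Each non-erasing step advances the origin by one cell. Apart from its dwell, each step takes $O(1)$ expected rounds.*
2. *In all but $O(1)$ expected rounds of a dwell, the ring holds $w(q,d)$ on $(i,j)$ if the state is resting, and is constantly $i$ if it is erasing.*
3. *A dwell has mean length $(1+o(1))/\lambda$. Up to $o(1)$ in total variation, its number of complete revolutions is geometric with parameter $N\lambda$ and independent of the cell at which it ends.*

*Here $\lambda\to0$ with $K,M,m,n$ fixed. The estimates are uniform in $\beta$ and in the rewards.*

*Construction.* We describe the behavior at location $i$. Appendix A shows that the histogram identifies both $i$ and the instruction that applies.

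**Replay.** When the ring holds a word on $(i,j)$, the evicted symbol is $1$ exactly when $h_t(j)$ is odd. If the count is even, play $i$. If it is odd, *launch* the next operation with probability $p$, and otherwise play $j$.

Take $p=1/2$ unless the weight indicates a resting state labelled $(i,j)$. In that case take $p=N\lambda/\omega$ if $j\ne i+4$, and $p=N\lambda$ if $j=i+4$.

**Relabel.** The offset $j-i$ runs through

$$2,\ 1,\ K-1,\ K-2,\ \dots,\ 5,\ 3,\ 4.\tag{3}$$

For $K=6$ this list is $2,1,5,3,4$. If $j'$ follows $j$, a launch plays $j'$. While both are visible, play $i$ when $h_t(j)+h_t(j')$ is even and $j'$ when it is odd. Within a revolution the same word is held on $(i,j')$.

**Scan and undo.** At the last offset, name five actions as follows:

$$\mathsf 0=i,\qquad \mathsf 1=i+4,\qquad \mathsf 0'=i+1,\qquad \mathsf 1'=i+3,\qquad \#=i+2.$$

A launch plays $\mathsf 0'$. The number of cells written since then, including the launch cell, is visible as $\tau=h_t(\mathsf 0')+h_t(\mathsf 1')$.

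For $1\le\tau<R$, the count $h_t(\mathsf 0)$ is $N-\omega$, minus one if the evicted symbol is $\mathsf 0$. Its parity thus identifies that symbol. Play $\mathsf 1'$ if it is $\mathsf 1$. Otherwise the scan has *failed*, and we play $\#$.

While $\#$ is visible, $h_t(\mathsf 0)$ is $N-\omega-1$, minus one if the evicted symbol is $\mathsf 0$. Play $\mathsf 0$ in that case and $\mathsf 1$ otherwise. This restores the scanned cells. When $\#$ is evicted, the replay instruction restores its $\mathsf 0$. A failed scan therefore changes nothing.

**Rewrite.** If $\tau$ reaches $R$, the launch was at the origin. Finish the revolution so that it writes $0\,w(q',d')\,0^{N-Z-1}$ in the alphabet $(\mathsf 0',\mathsf 1')$, where $(q',d')$ is the machine's next configuration. Appendix A shows that the histogram supplies each required symbol. The new word is held on $(i+1,i+3)$, which has offset $2$ at the next location.

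**Erase and restart.** Three instructions take precedence over replay.

- On $(i,i+2)$, play $i$ whenever $h_t(i+2)\le R+2K+n+1$. By (2), this erases exactly the words with $q=1$.
- When only $i$ is visible, play $i+4$ with probability $\lambda$, and otherwise play $i$.
- On $(i,i+4)$, play $i+4$ whenever $0<h_t(i+4)<R-1$.

The last instruction, followed by replay, creates the bare marker $1^R$. This word is scanned like any other, and is rewritten to $w(q_i,0^n)$. ∎

### 5.2 The learning program

The bit machine repeats the following program. Each of $J,J'$ is a fresh geometric variable with parameter $\sqrt\lambda$, realized by a loop with a biased coin.

1. Perform the stack learner's push.
2. If the stack is the single action $i$, go to location $i$ and erase. The state $q_i$ then rebuilds this stack. Otherwise draw $a\sim y_{\ell-1}$ and choose an ordering $(i,j)$ of $\{a,i_\ell\}$. Go to location $i$, idle for $KJ$ steps, and enter the resting state labelled $(i,j)$.
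3. Draw a uniform action $I$, and idle for $J'$ steps.
4. Draw a bit $Y$ of mean $\bar r_t(I)$. Update and prune the stack with $g=Ye_I$.

We use one resting state for each ordered pair. Its word has a fixed weight $\omega_{ij}<N/2$, so $i$ has frequency above $1/2$ on $(i,j)$ and below $1/2$ on $(j,i)$. The ordering in line 2 is drawn with the bias that makes both expected frequencies exactly $1/2$.

The program needs $n=O_K(\log S)$ bits. It runs on a Turing machine with $O_K(1)$ states and biased coins. Adding the head position and the location to its state gives $m=O_K(n)$, and hence $Z=O_K(\log S)$.

**Theorem 7 (Regret of the simulation).** *Let $K\ge6$ and $N\ge8Z$. For sufficiently small $\lambda$, this order-blind rule has $\mathrm{Reg}\le5K^2/\sqrt S$ against oblivious adversaries.*

The proof is in Appendix B. We next show that no rule can do substantially better.

**Theorem 8 (Lower bound).** *For $K\ge2$, every recall-$M$ rule has $\mathrm{Reg}\ge(2K)^{-M}/48$ against oblivious adversaries.*

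*Proof.* We use the Markov chain tree theorem [LR86]. In a finite chain, a *forest* chooses one root in each closed class and one outgoing edge at every other state, without cycles. Its weight is the product of its transition probabilities. The long-run expected frequency of state $y$, starting from $x$, is the fraction of total forest weight in which the path from $x$ ends at $y$.

Put $L=2(2K)^M$ and $\theta=1/(8L)$. Consider two laws with independent rewards, under which $r_t=e_0$ with probability $(1\pm\theta)/2$ and $r_t=e_1$ otherwise. The window is a Markov chain with at most $L$ states, counting the initial padded windows. Let $f_\pm$ be the long-run expected frequency of action $0$.

Corresponding transition probabilities differ by a factor of at most $(1+\theta)/(1-\theta)$. A forest has at most $L$ edges, so

$$f_+\le\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^{2L}f_-\le2f_-.$$

The two regrets are at least $\theta(1-f_+)$ and $\theta f_-$. One of these is at least $\theta/3$. ∎

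**Corollary 9.** *For every $K\ge6$ there is $c_K>0$ such that, for all large $M$, the optimal oblivious regrets of order-blind and of unrestricted rules both lie between $(2K)^{-M}/48$ and $2^{-c_KM}$.*

*Proof.* Since $Z=O_K(\log S)$, Theorem 7 permits $S=2^{\Omega_K(M)}$. The lower bound is Theorem 8. ∎

## 6 Learning Against Adaptive Adversaries

Let $\Pi$ be Euclidean projection onto the probability simplex, and draw $a_t$ from

$$x_t=\Pi\bigl(h_t/M+\eta\bar r_t\bigr),\qquad \eta=3/\sqrt{KM}.$$

**Theorem 10 (Regret against adaptive adversaries).** *For all $K\ge2$ and $M\ge1$, this rule has $\mathrm{Reg}\le12\sqrt{K/M}$.*

*Proof.* Fix $u$ and put $\Phi_s=\|x_s-e_u\|^2$. For $t>M$, let $\operatorname{avg}$ denote the average over $t-M\le s<t$. Define

$$\bar x_t=\operatorname{avg}x_s,\qquad v_t=\operatorname{avg}\|x_s-\bar x_t\|^2,\qquad \xi_t=h_t/M-\bar x_t.$$

The vector $\xi_t$ is an average of martingale differences. Hence $\mathbb E\|\xi_t\|^2\le1/M$ and $\mathbb E\langle x_{t-M}-e_u,\xi_t\rangle=0$. Since projection does not increase distances,

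$$\Phi_t\le\operatorname{avg}\Phi_s-v_t+2\langle\bar x_t-e_u,\xi_t\rangle+2\eta\langle\bar x_t-e_u,\bar r_t\rangle+2\|\xi_t\|^2+2\eta^2K.$$

The two inner products satisfy

$$2\,\mathbb E\langle\bar x_t-e_u,\xi_t\rangle\le\tfrac1{32}\mathbb E\|\bar x_t-x_{t-M}\|^2+32/M,$$

$$2\eta\langle\bar x_t-e_u,\bar r_t\rangle\le2\eta\operatorname{avg}\langle x_s-e_u,r_s\rangle+v_t/2+2\eta^2K.$$

We claim that, summing over $M<t\le T$,

$$\sum_t\|\bar x_t-x_{t-M}\|^2\le16\sum_tv_t+O(M).\tag{4}$$

Extend $x_1,\dots,x_T$ constantly in both directions. Summing over all integers then changes each side by $O(M)$. Put $Q_k=\sum_s\|x_{s+k}-x_s\|^2$. The triangle inequality gives $Q_k\le2Q_{\lfloor k/2\rfloor}+2Q_{\lceil k/2\rceil}$. Therefore

$$\sum_t\|\bar x_t-x_{t-M}\|^2\le\frac1M\sum_{k<M}Q_k\le\frac8M\sum_{k\le M/2}Q_k\le\frac{16}{M^2}\sum_{k<M}(M-k)Q_k=16\sum_tv_t,$$

which proves (4).

Now sum the inequality for $\mathbb E\Phi_t$. The $\Phi$ terms cancel up to $O(M)$, and (4) absorbs the variation terms. We obtain

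$$2\eta\,\mathbb E\sum_{t\le T}\langle e_u-x_t,r_t\rangle\le T\bigl(34/M+4\eta^2K\bigr)+O(M).$$

Since $\mathbb E\,r_t(a_t)=\mathbb E\langle x_t,r_t\rangle$, this gives $\mathrm{Reg}\le17/(\eta M)+2\eta K\le12\sqrt{K/M}$. ∎

## 7 Conclusions and Limitations

A bounded-recall learner that sees its own actions does not need their order. Its regret can vanish with $M$ for any number of actions, even against adaptive adversaries. With at least six actions and an oblivious adversary, ignoring order costs at most a constant factor in recall.

Our guarantees concern horizons much longer than $M$. The rule of Theorem 7 also relies on its prescribed initial window and on error-free play, so it is not a practical algorithm. We do not determine the constant in the exponent, the optimal rate for $2\le K\le5$, or the optimal rate against adaptive adversaries.

## A Correctness of the Simulation

**The histogram identifies the instruction.** Write actions as offsets from the location $i$. Except during a rewrite with $\tau>Z$, action $i$ has count at least $N-Z-2$ and is the most frequent action. In the exceptional case, only offsets $0,1,3$ occur, and offset $3$ has count at most $Z$.

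Histograms with at most two actions are handled by replay, erase and restart. This includes the last round of a relabelling, an undo or a rewrite. In that round the histogram is that of the finished word with the current cell removed, so the rule acts exactly as if that word were already held. The same is true of the round that completes a bare marker.

The remaining histograms have these supports:

| Operation | Support |
|---|---|
| Relabel | $\{0,c,c'\}$, with $c,c'$ consecutive in (3) |
| Scan or rewrite | $\{0,1,4\}$, $\{0,1,3,4\}$ or $\{0,1,3\}$ |
| Undo | $\{0,2,4\}$, or at least four offsets including $2$ |

For the last row, a failed scan leaves at least one $\mathsf 1$ on the ring. If it leaves only one and that cell is evicted, then $\mathsf 0'$ and $\mathsf 1'$ are both still visible.

If the support has at least four actions, the most frequent one is $i$, and the presence of $\#$ identifies an undo.

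Suppose the support has three actions. If it is $\{i,i+1,i+3\}$ and a most frequent action is $i$ or $i+1$, assign it to the scan or rewrite at $i$. This $i$ is unique, because no nonzero translation fixes $\{0,1,3\}$. Relative to that most frequent action, the other two offsets are $\{1,3\}$ or $\{K-1,2\}$.

In every other case, the most frequent action is the location. The other two offsets are then $\{1,4\}$, $\{2,4\}$, or consecutive entries of (3). For $K\ge6$, all these pairs are distinct, and they differ from $\{1,3\}$ and $\{K-1,2\}$. Finally, $\tau$ separates a scan from a rewrite. So no reachable histogram receives two instructions. We define the rule arbitrarily elsewhere.

**The histogram determines the rewrite.** At position $\tau\ge R$, the rule sees

$$A=h_t(\mathsf 1'),\qquad B=h_t(\mathsf 1).$$

Here $A$ is the weight written before position $\tau$, and $B$ is the weight of the old word strictly after it. The new word is shifted forward by one cell. Its constant symbols are determined by $\tau$, and there are four other cases.

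1. *The first block $U_{q'}$, excluding its final zero.* Here $B=Kq+n-1+2b+F_\tau(q)$, where $F_\tau(q)$ counts the remaining ones of the old first block. Since $F_\tau$ is nondecreasing and $K>2$, the count $B$ determines $(q,b)$. It thus determines $q'=\delta(q,b)$.

2. *The first symbol of the new $c_k$.* Let $s$ be the last symbol of the old $c_k$, which is still visible. Then
$$B=Kq+(n-k)+\epsilon+s,$$
where $\epsilon=\pm1$ if $\alpha(q)>k$, and $\epsilon=0$ otherwise. Since $-1\le\epsilon+s\le2$, the count determines $q$, and then its parity determines $s$ and $d_k$. Write $d_k$ if $k\ne\alpha(q)$. Otherwise write a random bit of mean $\beta(q,d_k)$.

3. *The last symbol of the new $c_k$.* Now
$$A=R+Kq'+(k-1)+\epsilon'+d'_k,$$
where $\epsilon'=\pm1$ if $\alpha(q')<k$, and $\epsilon'=0$ otherwise. As before, this determines $q'$ and $d'_k$, and hence the symbol.

4. *The second block $U_{q'}$.* Here $A=R+Kq'+n-1+2d'_{\alpha(q')}+F'_\tau(q')$, where $F'_\tau$ counts the ones already written in this block. It is nondecreasing in $q'$, so $A$ determines $q'$.

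For the bare marker, $B=0$ in cases 1 and 2, whereas every encoded word has $B\ge K$. So the rule recognizes the bare marker and writes $w(q_i,0^n)$.

**Timing.** The rewrite advances the origin by one cell, and relabellings and failed scans preserve it. Each operation ends within two revolutions of its launch. When $p=1/2$, the next launch is at the origin with probability at least $2^{-N}$. This proves property 1.

An erasing dwell ends independently in each round with probability $\lambda$. A resting dwell with $j\ne i+4$ ends independently at each of its $\omega$ marked cells with probability $N\lambda/\omega$. Properties 2 and 3 follow in both cases.

For $j=i+4$, only a launch at the origin ends the dwell. Attach an independent coin of bias $N\lambda$ to each visit to that cell. The dwell ends at the first head unless a failed scan is then in progress, which has probability at most $2N^2\lambda$. Failures begin at rate $O(\lambda)$ and last at most $2N$ rounds, so they occupy $O(1)$ expected rounds in all. Properties 2 and 3 hold here as well. This proves Theorem 6. ∎

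## B Regret of the Simulation

Fix the rewards and a comparator $u$. All estimates are for $\lambda\to0$ with $K,M,S$ fixed, and are uniform in the rewards and the preceding history.

Let $\sigma_k$ be the round in which the $k$th bit $Y$ is written. Call $(\sigma_{k-1},\sigma_k]$ *epoch $k$*. Let $x_k$ be the stack learner's mixture in this epoch and $g_k$ its feedback. Let $\mathbb E_k$ condition on the history through $\sigma_{k-1}$ and on the epoch's push.

**Epoch lengths are nearly geometric.** An epoch spends $O(\lambda^{-1/2})$ expected rounds outside its dwell. Its length is therefore $NV+W$, where $V$ counts the complete revolutions in the dwell and $\mathbb E_kW=O(\lambda^{-1/2})$.

The rule has no clock and ignores rewards between samples. So the time from the end of the dwell to the sample depends on the dwell only through its final cell. By property 3, up to $o(1)$ in total variation, $V$ is geometric with parameter $N\lambda$ and independent of $W$.

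The $J'$ idle steps each advance the origin by one cell, so $W\bmod N$ is uniform up to $o(1)$. Shifting a geometric variable of parameter $N\lambda$ by $c$ changes its law by at most $cN\lambda$ in total variation. Hence the epoch length is within $o(1)$ of a geometric variable of parameter $\lambda$. Its mean is $(1+o(1))/\lambda$.

The same argument applies conditionally on $I$ and on the ring's contents during the dwell. Closeness of the laws and of the means gives, under the same conditioning,

$$\sum_{s\ge1}\bigl|\Pr(\sigma_k-\sigma_{k-1}\ge s)-(1-\lambda)^{s-1}\bigr|=o(1/\lambda).\tag{5}$$

**The ring plays the right mixture.** Let $\hat a_t$ be the action that the dwell's word places in cell $t\bmod N$. For an erasing dwell, $\hat a_t$ has law $x_k$.

A resting word has equally many ones in each residue class modulo $K$. Indeed, the marker and the blocks $U_q$ contribute runs whose lengths are multiples of $K$. Each of $c_1,\dots,c_{n-1}$ contributes a single one, in consecutive residue classes, and $c_n$ contributes none.

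Put $\kappa=\gcd(K,N)$. Given the chosen pair, the $KJ$ idle steps make the origin uniform on a coset of $\kappa\mathbb Z_N$, up to $o(1)$. Each such coset has $N/\kappa$ cells and contains $\omega_{ij}/\kappa$ ones. Thus $\hat a_t=j$ with probability $\omega_{ij}/N+o(1)$, for every $t$. Averaging over the pair shows that $\hat a_t$ has law $x_k+o(1)$.

**Real regret equals sampled regret.** Define

$$\rho_k=\sum_{s\ge1}\lambda(1-\lambda)^{s-1}r_{\sigma_{k-1}+s}.$$

We have $a_t=\hat a_t$ in all but $O(\lambda^{-1/2})$ expected rounds of the epoch. By (5), the epoch's conditional expected regret is $\lambda^{-1}(\langle e_u-x_k,\rho_k\rangle+o(1))$.

Replacing $r$ by $\bar r$ in $\rho_k$ changes each coordinate by $O(M\lambda)$. So $\mathbb E_kg_k=\rho_k/K+o(1)$, and the conditional expected regret equals

$$\frac K\lambda\bigl(\mathbb E_k\langle e_u-x_k,g_k\rangle+o(1)\bigr).\tag{6}$$

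**Summing over epochs.** Group the epochs after $\sigma_1$ into blocks of $H=S^2$. Given the history before a block, compare it with the process whose epoch lengths are independent geometric variables of parameter $\lambda$. The joint laws of pushes and feedback differ by $o(1)$ in total variation.

In the comparison process, the feedback sequence is independent of the stack learner's coins, so Theorem 5 applies. By (6), the real block has conditional expected regret at most $(4K^2/\sqrt S+o(1))H/\lambda$. Its conditional expected length is $(1+o(1))H/\lambda$.

For sufficiently small $\lambda$, total regret minus $5K^2/\sqrt S$ times elapsed time is therefore a supermartingale at block ends. Stop it at the first block end after round $T$. The expected overshoot and $\mathbb E\sigma_1$ are bounded independently of $T$ and of the rewards. Dividing by $T$ proves Theorem 7. ∎
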